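# Random compression of kernel matrices at linear cost in three stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical random compression method of Chen and Cai treats the blocks of a kernel matrix independently and costs $O(N\log N)$. The fast multipole method costs $O(N)$, but passes its data through about $\log N$ consecutive stages. We ask how many stages, or sparse factors, linear cost requires when the compression may be random. For kernels of size $|x-y|^{-\tau}$, two stages need $N\log N$ operations on every point set. With three stages, randomly hashing the boxes of the tree gives cost $O(N)$ on a $d$-dimensional grid, with small relative error in the $p$-th mean at every entry, whenever $p\tau<d$. For $p=1,2$ we prove that this threshold is sharp and find the optimal cost for every number of stages. At $p\tau=d$, linear cost takes exactly four stages. For the Coulomb kernel in space, three stages and $O(N)$ operations give mean relative error $N^{-\beta}$ for every $\beta<2/3$, and the exponent $2/3$ is optimal.

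## 1. Introduction

Integral equation solvers, particle simulations and kernel regression spend much of their time on sums

$$\phi_i=\sum_{j\ne i}\mathcal K(x_i,x_j)q_j,\qquad i=1,\dots,N. \tag{1}$$

A fast method replaces the matrix $\mathbf A$ of (1) by a product of sparse factors, which we call *stages*. Treecodes [2] and $\mathscr H$-matrices [3] have two stages, since they gather the charges of each block into a few numbers and then scatter these to the targets. They cost $O(N\log N)$. The fast multipole method (FMM) [4] costs $O(N)$, and its upward and downward passes have about $\log N$ stages.

The hierarchical random compression method (HRCM) of Chen and Cai [1] produces a *random* two-stage approximation, whose error is measured in the mean. They point out that, unlike the FMM, it needs no communication between blocks. This suggests a question. Is the factor $\log N$ the necessary price of that simplicity, or can randomness replace the passes of the FMM?

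Randomized algorithms for hierarchical matrices, such as [5,6], use randomness to find the factors but keep the classical formats. Trade-offs between depth and size are known for range sums [7,8] and Euclidean spanners [9,10]. There the optimal sizes for depths $2,3,4,\dots$ are $N\log N$, $N\log\log N$, $N\log^*N,\dots$, and no fixed depth has linear size. Superlinear lower bounds also hold for exact factorizations of matrices such as Cauchy matrices [11–14]; see [15] for a survey. These results do not cover random approximations of kernel matrices, and we know of no earlier work on that question.

In this paper we show that randomness does not help with two stages, on any point set, so the cost of the HRCM has optimal order for its format. With three stages it removes the whole hierarchy above for weakly singular kernels. The algorithm lets distant boxes share storage at random, so that one small matrix product serves many boxes. We then determine the singularity and the accuracy at which linear cost becomes impossible.

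Section 2 gives the model and the algorithm, and Section 3 analyzes its error and cost. Section 4 proves the lower bounds. Section 5 collects the optimal costs and applies them to electrostatic and wave kernels. Section 6 discusses limitations.

## 2. Basic random algorithm for kernel matrices

We write $\operatorname{nnz}(\mathbf F)$ for the number of nonzero entries of a matrix and $|\mathbf F|$ for its entrywise absolute value. The $L^p$ norm of a random variable is $\|\cdot\|_p$, and $f^{(n)}$ is the $n$-fold iterate of $f$. Logarithms are to base 2.

### 2.1 Kernel functions and staged compressions

Let $x_1,\dots,x_N\in[0,1)^d$ be distinct, with $N\ge3$. Put $A_{ij}=\mathcal K(x_i,x_j)$ for $i\neq j$ and $A_{ii}=0$. We assume that the kernel is asymptotically smooth with a singularity of exact order $\tau>0$: for $x\ne y$ in $[0,1]^d$,

$$|\mathcal K(x,y)|\ge c|x-y|^{-\tau},\qquad |\partial_x^\alpha\partial_y^{\alpha'}\mathcal K(x,y)|\le C_{\alpha\alpha'}|x-y|^{-\tau-|\alpha|-|\alpha'|}. \tag{2}$$

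Let $\delta$ be the least distance between two of the points, and put $\Phi=\delta^{-\tau}$. Then $c\le|A_{ij}|\le C\Phi$ for $i\ne j$. By *the grid* we mean the points $\delta\mathbb Z^d\cap[0,1)^d$, with $1/\delta$ a power of two. On the grid, $\Phi=N^{\tau/d}$.

**Definition 2.1.** A *$k$-stage compression* is a random product $\tilde{\mathbf A}=\mathbf F_k\cdots\mathbf F_1$ of complex matrices with arbitrary inner dimensions. Its *cost* is $\mathbb E\sum_r\operatorname{nnz}(\mathbf F_r)$. It is *$(\varepsilon,p)$-accurate* if

$$\|\tilde A_{ij}-A_{ij}\|_p\le\varepsilon|A_{ij}|\qquad(i\ne j). \tag{3}$$

It is *stable* if $\|(|\mathbf F_k|\cdots|\mathbf F_1|)_{ij}\|_p\le\Gamma|A_{ij}|$ for $i\ne j$, where $\Gamma\ge2$ is fixed.

The cost measures storage and the work of one matrix-vector product. It does not include set-up. Stability excludes large cancellations. Deterministic compressions correspond to $p=\infty$.

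Sums of $k$-stage compressions are obtained by stacking the factors, and their costs add. An extra identity stage costs $N$, and resetting the diagonal to zero costs at most $kN$. After that reset, (3) is equivalent to

$$\|\tilde\phi_i-\phi_i\|_p\le\varepsilon\sum_j|A_{ij}||q_j|\quad\text{for every target } i \text{ and all fixed charges.}$$

Unless stated otherwise, $0<\varepsilon\le1/2$. The constants $c,C$ may depend on the kernel and on the fixed parameters $d,k,p,\Gamma,\gamma,\varepsilon$, but never on $N$ or the points.

To state the costs, put $\mathsf A_1(n)=2^n$ and $\mathsf A_{m+1}(n)=\mathsf A_m^{(n)}(1)$, and define

$$\lambda_2(x)=\log x,\qquad\lambda_3(x)=\log\log x,\qquad\lambda_k(x)=\min\{n\ge0:\mathsf A_{\lfloor k/2\rfloor}(n)\ge x\}\quad(k\ge4).$$

Thus $\lambda_4=\lambda_5=\log^*$, and every $\lambda_k$ tends to infinity.

### 2.2 Hashed compression algorithm

**Definition 2.2.** A matrix $\mathbf M$ is *$(m,n)$-patterned* if

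$$M_{ij}=\mathbf 1[\xi_i=\zeta_j]\;u_i^{T}\mathbf S\,v_j .$$

Here $\xi_i$ and $\zeta_j$ are labels, the matrix $\mathbf S$ has at most $n$ entries, and each vector $u_i,v_j$ has at most $m$ nonzero entries. We also require $|u_i|^T|\mathbf S||v_j|\le C\Phi$ for all $i,j$.

The labels will be boxes. All boxes use the same $\mathbf S$, so several of them can be added together before it is applied.

**Algorithm 1** (hashed product). *Input:* a patterned matrix, charges $q_j$, and a random map $h$ from the labels to at most $H$ buckets.

1. For each source $j$, add $q_jv_j$ to a vector $y_{h(\zeta_j)}$, initially zero.
2. For each bucket $b$, compute $z_b=\mathbf Sy_b$.
3. For each target $i$, return $u_i^Tz_{h(\xi_i)}$.

Sharing storage in this way is the idea of the count-min sketch [16]. Hashed multiresolution grids appear in [17], and hashing has been used in other ways for kernel density estimation [18].

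**Lemma 1.** *Algorithm 1 applies a three-stage matrix $\tilde{\mathbf M}$ of cost at most $2mN+Hn$. If $\xi_i=\zeta_j$, then $\tilde M_{ij}=M_{ij}$. Otherwise*

$$\|\tilde M_{ij}-M_{ij}\|_p\le C\Phi\,\Pr[h(\xi_i)=h(\zeta_j)]^{1/p},$$

*and the same bound holds for the $(i,j)$ entry of the product of the absolute values of the factors.*

*Proof.* The three steps have at most $mN$, $Hn$ and $mN$ nonzero coefficients, and $\tilde M_{ij}=\mathbf 1[h(\xi_i)=h(\zeta_j)]\,u_i^T\mathbf Sv_j$. ∎

## 3. Analysis of the hashed compression algorithm

We show that $\mathbf A$ is close to a sum of a bounded number of patterned matrices, each covering many levels of the tree.

### 3.1 General kernels

We start from a piecewise constant $\mathscr H$-matrix. The dyadic box of level $\ell$ containing $x$ has index $\nu_\ell(x)=\lfloor2^\ell x\rfloor\in\mathbb Z^d$. Fix an integer $g\ge2$, and call two boxes of the same level *near* if their indices differ by at most $g$ in the maximum norm. Near boxes have near parents. At level $L=\lceil\log(\sqrt d\,(g+1)/\delta)\rceil$, no two of the points lie in near boxes.

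Two boxes are *admissible* if they are not near but their parents are. Their indices then differ by at most $2g+1$. Each pair $i\ne j$ lies in exactly one admissible pair of boxes, at a level $1\le\ell\le L$.

For admissible boxes $\nu,\nu'$ of level $\ell$, let $B_\ell(\nu,\nu')$ be the value of $\mathcal K$ at their centers, with real and imaginary parts rounded to multiples of $g^{-1}(g2^{-\ell})^{-\tau}$. All other entries of $\mathbf B_\ell$ are zero. Let $\mathbf P_\ell$ sum the charges in each box of level $\ell$, and put

$$\mathbf A^0=\sum_{\ell=1}^L\mathbf P_\ell^T\mathbf B_\ell\mathbf P_\ell. \tag{4}$$

Admissible boxes are at distance comparable to $g2^{-\ell}$. By (2), a large constant $g$ therefore gives

$$|A^0_{ij}-A_{ij}|\le\tfrac\varepsilon2|A_{ij}|.$$

The entries of each $\mathbf B_\ell$ take only $O(g^2)$ different values, all of modulus at most $C2^{\tau\ell}$.

**Lemma 2.** *There is a constant $C_0\ge2$ with the following property. For $0\le a<b\le L$, the part $a<\ell\le b$ of (4) is a sum of $(2g+1)^d$ matrices that are $(1,C_0^{\,b-a})$-patterned. Their labels are $\xi_i=\nu_a(x_i)+e$ and $\zeta_j=\nu_a(x_j)$, with one matrix for each $|e|_\infty\le g$.*

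*Proof.* An entry of this part vanishes unless the two boxes of level $a$ are near. We split the entries according to $e=\nu_a(x_j)-\nu_a(x_i)$.

Call $\nu_b(x)-2^{b-a}\nu_a(x)$ the *position* of $x$. The *type* of $x$ consists of its position and the numbers

$$B_\ell\big(\nu_\ell(x),\nu_\ell(x)+z\big),\qquad a<\ell\le b,\quad|z|_\infty\le2g+1,$$

taken to be zero for boxes outside the unit cube. There are $2^{d(b-a)}$ positions and at most $C^{b-a}$ types.

Given $e$, the positions of $x_i$ and $x_j$ determine $\nu_\ell(x_j)-\nu_\ell(x_i)$ for all $a<\ell\le b$. Hence the entry depends only on the type of $x_i$ and the position of $x_j$. Let $\mathbf S$ be the table of this dependence, and let $u_i,v_j$ be the corresponding coordinate vectors. The entries of $\mathbf S$ have modulus at most $C\sum_{\ell\le L}2^{\tau\ell}\le C\Phi$. ∎

Tabulating all short patterns is the "four Russians" device [19].

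**Theorem 1.** *Let $1\le p<\infty$ and $0<\gamma<1$. On every point set with*

$$(\Phi/\varepsilon)^p\le N^{1-\gamma}, \tag{5}$$

*the matrix $\mathbf A$ has a stable, $(\varepsilon,p)$-accurate three-stage compression of cost at most $CN$.*

*Proof.* By (5), $L\le C\log N$. Split the levels into a bounded number of bands, each of length at most $\lceil\gamma\log N/\log C_0\rceil$. By Lemma 2, $\mathbf A^0$ is a sum of $J\le C$ matrices that are $(1,C_0N^\gamma)$-patterned.

Apply Algorithm 1 to each, with $h$ uniformly random and $H=\lceil(C_1J\Phi/\varepsilon)^p\rceil$. By Lemma 1, collisions contribute at most $CJ\Phi H^{-1/p}$ to the $L^p$ error of an entry. Since $|A_{ij}|\ge c$, this is at most $\frac\varepsilon2|A_{ij}|$ when $C_1$ is large. The cost is at most $J(2N+C_0HN^\gamma)\le CN$.

Apart from collisions, each off-diagonal entry comes from a single nonzero product of coefficients. So the compression is stable, with constant $1+\varepsilon$. ∎

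Like the HRCM, this construction uses only values of the kernel. Each source is written to a bounded number of memory locations, and each target reads a bounded number.

### 3.2 High accuracy for translation-invariant kernels

The constant in Theorem 1 depends on $\varepsilon$. For a translation-invariant kernel the types are unnecessary, and this dependence disappears. We use the smooth kernel splitting of multilevel summation [20].

**Theorem 2.** *Suppose also that $\mathcal K(x,y)=G(x-y)$, where $|\partial^\alpha G(z)|\le C_\alpha|z|^{-\tau-|\alpha|}$ on $\mathbb R^d\setminus\{0\}$. Under (5), there is an $(\varepsilon,p)$-accurate three-stage compression of cost at most $CN$, with $C$ independent of $\varepsilon$.*

*Proof.* For bounded $N$ we use $\mathbf A$ itself, so let $N$ be large. Put $\Theta=N^{\gamma/4d}$ and $r_t=\delta\Theta^t$. Since $1/\delta\le N^{1/\tau}$, we have $r_J\ge2\sqrt d$ for some $J\le C$.

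Take a smooth $\chi$ equal to 1 for $|z|\le1/2$ and to 0 for $|z|\ge1$. Set

$$G_t(z)=G(z)\big[\chi(z/r_t)-\chi(z/r_{t-1})\big],\qquad1\le t\le J.$$

These functions sum to $G$ for $\delta\le|z|\le\sqrt d$. Each $G_t$ vanishes for $|z|\ge r_t$ and satisfies $|\partial^\alpha G_t|\le C\Phi\,r_{t-1}^{-|\alpha|}$.

For each $t$, tile space by boxes of side $r_t$. Only boxes with index offset $e\in\{-1,0,1\}^d$ interact through $G_t$. Divide each box into $\lceil\Theta^2\rceil^d$ equal cells, whose side is at most $r_{t-1}/\Theta$.

On each pair of cells in such boxes, replace $G_t(x-y)$ by its tensor Lagrange interpolant with $m=\lceil8d/\gamma\rceil$ nodes per coordinate. The error is at most

$$C\Phi\Theta^{-m}\le C\Phi N^{-2}\le C\varepsilon/N.$$

The matrix $\mathbf S$ of nodal values depends only on $t$ and $e$. It has $(m\lceil\Theta^2\rceil)^{2d}\le CN^\gamma$ entries. Taking $u_i,v_j$ to be the Lagrange weights gives $3^dJ$ matrices that are $(m^d,CN^\gamma)$-patterned. Hash them as in Theorem 1. No constant in this argument depends on $\varepsilon$. ∎

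### 3.3 Efficiency at and above the threshold

On the grid with fixed $\varepsilon$, condition (5) amounts to $p\tau<d$. We now treat the other cases. Part (a) below is the classical recursion of [7,8] applied to (4). Part (b) hashes within regions of random size.

**Theorem 3.** *On the grid the following hold.*

*(a) For each $k\ge2$ there is a stable, $(\varepsilon,\infty)$-accurate $k$-stage compression of cost $O(N\lambda_k(N))$.*

*(b) If $p\tau=d$, there is a stable, $(\varepsilon,p)$-accurate four-stage compression of cost $O(N)$.*

*Proof.* (a) Call $t=L-\ell$ the *height* of level $\ell$. There are $N_t\le CN2^{-dt}$ boxes of height $t$.

The heights $a\le t<a+n$ of (4) define a matrix acting on the boxes of height $a$. Let $N_aw_k(n)$ bound the cost of a $k$-stage factorization of it. Counting entries gives $w_1(n)\le C2^{dn}$. Treating the heights separately gives $w_2(n)\le Cn$.

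Now cut the relative heights at $t_0=0$, $t_1=1$, $t_2,\dots$, stopping at $n$. For each band, sum the charges to its lowest height, apply $k$ stages, and distribute the result. This gives

$$w_{k+2}(n)\le\sum_j\Big(2+2^{-dt_j}\,w_k(t_{j+1}-t_j)\Big). \tag{6}$$

For $k=1$, take $t_{j+1}=2t_j$. Each term is bounded, so $w_3(n)\le C(1+\log n)$.

For $k=2m$, take $t_{j+1}=\mathsf A_m(t_j)$. By induction $w_{2m}(\mathsf A_m(t))\le C2^t$, so each term is again bounded. Hence $w_{2m+2}(n)\le C(1+\lambda_{2m+2}(n))$. Odd $k\ge5$ follow by adding an identity stage.

A box of height 0 contains at most one point, so $a=0$, $n=L$ gives a factorization of $\mathbf A^0$. Each off-diagonal entry comes from one nonzero product, which proves stability.

(b) Let $N$ be large. Put $a=\lceil\sigma\log L\rceil$, where $\sigma=1/(2\log(2^dC_0))$. Use the construction behind (6), with two inner stages, on the heights $[a,2^a)$ and $[2^a,L)$. This takes four stages and costs at most

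$$CN\big(1+2^{-da}2^a+2^{-d2^a}L\big)=O(N).$$

By Lemma 2, the heights $[0,a)$ form a bounded number of $(1,n)$-patterned matrices with $n=C_0^a$. Their labels are boxes of height $a$. Targets whose label lies outside the unit cube have zero rows and are omitted.

Choose an integer $t$ uniformly from $[L/4,L/2]$, and group the labels by their ancestor of height $a+t$. Give each group its own $\lceil2^{dt}/n\rceil$ buckets and hash uniformly within the group. There are at most $2N_a/n$ buckets, so the cost is $O(N)$.

Labels at distance $z\ge1$ in the maximum norm share a group only if $2^t>z$. They therefore collide with probability at most

$$\frac CL\sum_{2^t>z}\frac n{2^{dt}}\le\frac{Cn}{Lz^d}.$$

The corresponding points are within distance $Cz2^a\delta$. As $p\tau=d$, this gives $|A_{ij}|^p\ge c\,\Phi^p(z2^a)^{-d}$. By Lemma 1, the $p$-th power of the relative $L^p$ error from collisions is at most $Cn2^{da}/L\le CL^{-1/2}$. Accuracy and stability follow. ∎

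## 4. Lower bounds for staged compressions

### 4.1 Two stages for general data sets

This subsection uses only $c|x-y|^{-\tau}\le|\mathcal K(x,y)|\le C|x-y|^{-\tau}$. A random approximation of $\mathbf A$ may have small rank, so we first pass to a subset on which this cannot happen.

Fix $b\ge2$ with $b^\tau\ge16$. A finite set is *separated* if it is a single point, or a disjoint union of separated sets $Y_1,Y_2$ with

$$\operatorname{dist}(Y_1,Y_2)\ge b\max(\operatorname{diam}Y_1,\operatorname{diam}Y_2).$$

Nonempty subsets of separated sets are separated. The next lemma is a Euclidean, binary form of the metric Ramsey theorem [21].

**Lemma 3.** *There is $\theta=\theta(d,b)>0$ such that every nonempty finite $X\subset\mathbb R^d$ has a separated subset with at least $|X|^\theta$ points.*

*Proof.* Put $K=2b+1$, and suppose that $D$ unit balls cover a ball of radius $K^2$. Define $\theta$ by $(8D)^{-\theta}=1/2$. Let $|X|\ge2$, and let $\mu$ be the uniform probability on $X$. By induction, it suffices to find nonempty disjoint $X_1,X_2\subset X$ that satisfy the distance condition and

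$$\mu(X_1)^\theta+\mu(X_2)^\theta\ge1. \tag{7}$$

Let $r>0$ be the least radius of a closed ball of mass greater than $1/2$, and put $r_j=K^{j-1}r/2$. Some ball $B(z,r_0)$ has mass at least $1/(2D)$. Let $m_j$ be the mass outside $B(z,r_j)$. Since $r_1<r$, we have $m_1\ge1/2\ge m_0/2$.

The $m_j$ eventually vanish, so there is a first $j\ge0$ with $m_{j+2}<m_{j+1}/2$. Then $m_{j+1}\ge m_j/2$. The annulus between radii $r_{j+1}$ and $r_{j+2}$ therefore has mass at least $m_j/4>0$. It contains a set $X_1$ of diameter at most $2r_j$ and mass at least $m_j/(4D)$.

Take $X_2=X\cap B(z,r_j)$. The distance between $X_1$ and $X_2$ is at least $2br_j$, as required. If $m_j\ge1/2$, both masses are at least $1/(8D)$, and (7) holds. Otherwise $\mu(X_1)^\theta\ge(2m_j)^\theta/2\ge m_j$ and $\mu(X_2)^\theta\ge1-m_j$, and (7) holds again. ∎

**Lemma 4.** *Let $\tilde{\mathbf A}$ be $(\varepsilon,1)$-accurate with $\varepsilon<1$. Every separated subset $Z$ of the points with $|Z|\ge2$ contains disjoint sets $I,J$ such that $\mathbb E\operatorname{rank}\tilde{\mathbf A}[I,J]\ge c|Z|$.*

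*Proof.* The definition gives a binary tree with leaves $Z$. Let $\ell(v)$ be the depth of a node $v$, and $D_v$ the diameter of its set of leaves. Diameters shrink by a factor of at least $b$ from parent to child. Two leaves whose lowest common ancestor is $v$ are at distance between $D_v/2$ and $D_v$.

Call $v$ *usable* if it has a leaf child $i_v$ and another leaf $j_v$ that is a child or grandchild. Suppose $n_r$ internal nodes have $r$ leaf children. Then $|Z|=n_1+2n_2$ and $n_0=n_2-1$. At most $n_0$ of the nodes with one leaf child are unusable, so at least $\max(n_1,n_2)\ge|Z|/3$ nodes are usable.

For a constant $t\ge4$, choose greedily a set $V$ of at least $c2^{-t}|Z|$ usable nodes at mutual tree distance greater than $t$. The leaves $i_v,j_v$ with $v\in V$ are all distinct. Let $I=\{i_v\}$ and $J=\{j_v\}$, and rescale rows and columns to obtain

$$Q_{vw}=4^{\ell(v)-\ell(w)}\,\tilde A_{i_vj_w}/A_{i_vj_v}.$$

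For $v\ne w$, the lowest common ancestor $u$ of $i_v$ and $j_w$ is $v$ or an ancestor of $v$. Hence

$$\mathbb E|Q_{vw}|\le C\,4^{\ell(v)-\ell(w)}(D_v/D_u)^\tau\le C\,4^{2\ell(u)-\ell(v)-\ell(w)}\le C\,4^{4-\operatorname{dist}(v,w)}.$$

At most $3\cdot2^n$ nodes lie at tree distance $n$ from $v$. For large $t$ we get

$$\mathbb E\Big[|Q_{vv}-1|+\sum_{w\ne v}|Q_{vw}|\Big]\le\varepsilon+C2^{-t}\le\frac{1+\varepsilon}2.$$

By Markov's inequality, each row is strictly diagonally dominant with probability at least $(1-\varepsilon)/2$. The principal submatrix on these rows is nonsingular. ∎

We now average over random subsets of all densities, as in Pippenger's bound for superconcentrators [11].

**Theorem 4.** *For every set of $N$ distinct points and every $\varepsilon<1$, an $(\varepsilon,1)$-accurate two-stage compression has cost at least $cN\log N$.*

*Proof.* Write $\tilde{\mathbf A}=\sum_tu_tv_t^T$, and let $W$ be the cost. At least half of the points lie in the supports of at most $2W/N$ of the vectors $u_t,v_t$, in expectation. Among them, Lemma 3 gives a nonrandom separated set $Y$ of size $n\ge(N/2)^\theta>1$. Let $a_t,b_t$ be the support sizes of $u_t,v_t$ within $Y$. Then

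$$\mathbb E\sum_t(a_t+b_t)\le2nW/N.$$

Form $Z$ by keeping each point of $Y$ with probability $\rho$, independently of everything else. Term $t$ contributes to the submatrix in Lemma 4 only if $u_t(i)v_t(j)\ne0$ for two distinct points $i,j\in Z$. Therefore

$$c(\rho n-1)\le\mathbb E\sum_t\min(1,\rho^2a_tb_t).$$

Divide by $\rho^2$ and integrate over $1/n\le\rho\le1$. Since $\int_0^\infty\min(\rho^{-2},ab)\,d\rho=2\sqrt{ab}\le a+b$, we obtain

$$c(n\ln n-n+1)\le2nW/N.$$

As $n\ge2$ and $\ln n\ge\theta\ln(N/2)$, the theorem follows. ∎

This order is attained on every point set. A semi-separated pair decomposition [22] partitions the pairs of points into blocks $P\times Q$ with $\sum(|P|+|Q|)=O(N\log N)$ and $\min(\operatorname{diam}P,\operatorname{diam}Q)\le c\varepsilon\operatorname{dist}(P,Q)$. Under (2), each block has a rank-one approximation with relative error $\varepsilon$.

### 4.2 Three or more stages on the grid

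View a compression as a directed network with layers $0,\dots,k$ and one edge for each nonzero coefficient. The $N$ sources and $N$ targets are its *terminals*. The entry $\tilde A_{ij}$ is the sum of the weights of the paths from source $j$ to target $i$.

The following lemma adapts the degree-gap method of [12–14]. We need a polynomial gap, at a scale that does not depend on the realization.

**Lemma 5.** *Fix integers $k\ge3$ and $B,s_0\ge2$. There are $c,C>0$ with the following property. Suppose that $\Lambda\ge2$ and that a $k$-stage compression has cost $wN$, where*

$$w\le c\big(\lambda_k(N)-\lambda_k(\Lambda)\big)-C. \tag{8}$$

*Then there is a nonrandom $s\ge\max(\Lambda,s_0)$ with $s^B\le N$, together with:*

- *a random set $\mathcal H$ of inner nodes, called hubs, with $\mathbb E|\mathcal H|\le N/s^B$;*
- *a random set of bad terminals, of expected size at most $N/100$;*
- *for each good terminal $x$, a set $R(x)$ of at most $s$ nodes.*

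*If source $j$ and target $i$ are good and $i\notin R(j)$, then every path between them meets $\mathcal H\cap(R(i)\cup R(j))$.*

*Proof.* Put $m=\lfloor k/2\rfloor$ and $D=B(k+1)+1$. Define $f_1(a)=a^D$ and $f_{r+1}(a)=f_r^{(a)}(a)$. We first check that

$$\lambda_k(f_m(a))\le\lambda_k(a)+C\qquad(a\ge2). \tag{9}$$

This is clear for $k=3$. For $r\ge2$ we have $f_r\le\mathsf A_{r-1}^{(C)}$. Indeed, $f_2(a)=a^{D^a}$, and inductively

$$f_{r+1}(a)\le\mathsf A_{r-1}^{(Ca)}(a)\le\mathsf A_r((C+1)a)\le\mathsf A_r^{(C')}(a).$$

For $k\ge4$, one application of $\mathsf A_{m-1}$ increases $\lambda_k$ by at most 1. This proves (9).

*Choice of scales.* The *load* of an interval is the expected sum of the degrees of those inner nodes whose degree lies in it. The total load is at most $2wN$.

Put $t_0=\max(\lceil\Lambda\rceil,s_0)$, $t_{i+1}=f_m(t_i)$ and $T=\lceil400mw\rceil+1$. By (8) and (9), $t_{2T}\le N$. One of the intervals $(t_i,t_{i+1}]$ with $T\le i<2T$ has load $e_1\le N/(200m)$. Call it $(a_1,b_1]$, and note that $a_1\ge T\ge200w$.

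This interval is a union of $a_1$ consecutive intervals of the form $(a,f_{m-1}(a)]$. Choose the one of least load, and repeat. We obtain nested intervals $(a_r,b_r]$, $1\le r\le m$, with $b_m=a_m^D$ and with loads satisfying

$$e_r\,a_1\cdots a_{r-1}\le e_1.$$

*Classification of nodes.* An inner node in layer $\ell$ has *order* $r=\min(\ell,k-\ell)$. It is *light* if its degree is at most $a_r$, *medium* if the degree is in $(a_r,b_r]$, and a hub otherwise. Put $s=a_m^{k+1}$. Then $s^B\le b_m\le N$ and

$$\mathbb E|\mathcal H|\le2wN/a_m^D\le N/s^B.$$

A terminal is bad if its degree exceeds $a_1$. It is also bad if a directed path of length at most $m$ with light interior joins it to a medium node. The expected numbers of the two kinds are at most $wN/a_1$ and $\sum_re_ra_1\cdots a_{r-1}$. Each is at most $N/200$.

Let $R(x)$ be the set of nodes joined to $x$ by a directed path with light interior. For good $x$, it has at most $a_m+\dots+a_m^k\le s$ elements.

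If $i\notin R(j)$, every path from $j$ to $i$ contains an inner node that is not light. Take one of least order. The part of the path from this node to the nearer terminal has light interior. If both terminals are good, the node is therefore a hub in $R(i)\cup R(j)$. ∎

Put

$$\Sigma_p=\sum_{z\in\mathbb Z^d,\ 0<|z|_\infty<N^{1/d}}|z|^{-p\tau}.$$

This sum has order $N^{1-p\tau/d}$, $\log N$ or $1$, according as $p\tau<d$, $p\tau=d$ or $p\tau>d$.

**Theorem 5.** *Let $\tilde{\mathbf A}$ be an $(\varepsilon,p)$-accurate $k$-stage compression on the grid, with $k\ge3$. Assume one of the following:*

*(i) $p\in\{1,2\}$, and $\Lambda=2+\varepsilon^p\Sigma_p$;*

*(ii) $1\le p<\infty$, the compression is stable, and $\Lambda=2+\Sigma_p$.*

*Then its cost is at least $cN\big(1+\lambda_k(N)-\lambda_k(\Lambda)\big)$, with $c$ independent of $\varepsilon$.*

*Proof.* Each row is nonzero with probability at least $1/2$, so the cost is at least $N/2$. It therefore suffices to contradict the conclusion of Lemma 5 for large constants $B$ and $s_0$. Rescale the grid to spacing 1 and divide the matrices by $\Phi$. This preserves (2).

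*A submatrix that factors through the hubs.* Partition the grid into $M=N/n$ dyadic cubes of $n$ points, where $100s\le n<100\cdot2^ds$. In each cube $a$, independently choose a uniformly random ordered pair of distinct points $(i_a,j_a)$. Let $\mathcal G$ be the set of cubes $a$ for which:

1. target $i_a$ and source $j_a$ are good;
2. $R(j_a)$ contains none of the chosen targets;
3. $|\tilde A_{i_aj_a}|\ge|A_{i_aj_a}|/4$.

In expectation, at most $M/100$ cubes fail the first condition. At most $Ms/(n-1)\le M/99$ further cubes fail the second. By Markov's inequality, at most $2M/3$ fail the third. Thus

$$\mathbb E|\mathcal G|\ge cN/s,\qquad|\tilde A_{i_aj_a}|\ge cs^{-\tau/d}\quad(a\in\mathcal G). \tag{10}$$

For $a,b\in\mathcal G$, every path from $j_b$ to $i_a$ meets a hub. Grouping paths by their first hub shows that $(\tilde A_{i_aj_b})_{a,b\in\mathcal G}$ has rank at most $|\mathcal H|$.

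*Case (i).* We use a standard trace bound (compare [23]). If a $\nu\times\nu$ matrix $\mathbf Y$ has unit diagonal and $F=\sum|Y_{ab}|^p$, then

$$\nu^2\le4F\operatorname{rank}\mathbf Y. \tag{11}$$

For $p=2$, this follows by applying Cauchy–Schwarz to the singular values. For $p=1$, at least $\nu/2$ rows have absolute sum at most $2F/\nu$. Their principal submatrix has trace at least $\nu/2$ and spectral radius at most $2F/\nu$, which gives (11).

Before applying (11), we remove the smooth far field. Put $\tau'=\min(\tau,1/2)$. Choose an integer $B_1>(4+2\tau/d)/\tau'$ and set $B=dB_1+1$. Let $\Delta$ be the power of two in $[s^{B_1},2s^{B_1})$. For large $s_0$ we have $n\le\Delta^d\le s^B\le N$.

Suppose $x_i$ lies in the dyadic cube of side $\Delta$ with center $z$. If $|x_j-z|\ge2\sqrt d\,\Delta$, let $A'_{ij}$ be the Taylor polynomial of $\mathcal K(\cdot,x_j)$ of degree $d-1$ about $z$, evaluated at $x_i$. Otherwise let $A'_{ij}=0$. Then $\operatorname{rank}\mathbf A'\le CN/\Delta^d$.

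By (2), the off-diagonal entries of $\mathbf A-\mathbf A'$ are bounded. Summing over $y\in\mathbb Z^d$, we get

$$\sum_{j\ne i}|A_{ij}-A'_{ij}|^p\le C\sum_{0<|y|\le C\Delta}|y|^{-\tau}+C\sum_{|y|\ge\Delta}\Delta^d|y|^{-\tau-d}\le C\Delta^{d-\tau'}.$$

Let $Y_{ab}=\tilde A_{i_aj_b}-A'_{i_aj_b}$ for $a,b\in\mathcal G$, and let $F=\sum|Y_{ab}|^p$. This is at most the corresponding sum over all off-diagonal entries. By (3) and $\Lambda\le s$,

$$\mathbb EF\le CN(\Lambda+\Delta^{d-\tau'})\le CNs\Delta^{d-\tau'},\qquad\mathbb E\operatorname{rank}\mathbf Y\le CN/\Delta^d.$$

Since $A'_{i_aj_a}=0$, the diagonal of $\mathbf Y$ obeys (10). Divide each row by its diagonal entry and apply (11). This gives $|\mathcal G|^2\le Cs^{2\tau/d}F\operatorname{rank}\mathbf Y$. Take square roots and expectations, and use Cauchy–Schwarz:

$$cN^2/s^2\le Cs^{1+2\tau/d}N^2\Delta^{-\tau'}.$$

As $\Delta^{\tau'}\ge s^{4+2\tau/d}$, this is false for large $s_0$.

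*Case (ii).* Let $\mathbf T=|\mathbf F_k|\cdots|\mathbf F_1|$. For a node $v$, let $\mathrm{in}_v(j)$ be the total absolute weight of the paths from source $j$ to $v$. Define $\mathrm{out}_v(i)$ likewise for paths from $v$ to target $i$. Then $\mathrm{in}_v(j)\,\mathrm{out}_v(i)\le T_{ij}$.

For $a\in\mathcal G$, a set of at most $2s$ hubs meets all paths from $j_a$ to $i_a$. By (10), one of them, $v(a)$, satisfies

$$\mathrm{in}_{v(a)}(j_a)\,\mathrm{out}_{v(a)}(i_a)\ge\mu:=cs^{-1-\tau/d}.$$

If $v(a)=v(b)$, then $T_{i_aj_b}T_{i_bj_a}\ge\mu^2$, so one of these two entries is at least $\mu$. When $\mathcal G$ is nonempty, there are at least $|\mathcal G|^2/|\mathcal H|$ such ordered pairs. Hence

$$|\mathcal G|^2\le2\mu^{-p}|\mathcal H|\sum_{i\ne j}T_{ij}^p.$$

By stability, the last sum has expectation at most $CN\Lambda\le CNs$. Cauchy–Schwarz now gives $s^B\le Cs^{3+p+p\tau/d}$. This is false for $B\ge4+p+p\tau/d$ and large $s_0$. ∎

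## 5. Results for electrostatic and wave kernels

### 5.1 Fixed accuracy

**Corollary 1.** *On the grid, with $\varepsilon$ and $k$ fixed, the least cost of an $(\varepsilon,p)$-accurate $k$-stage compression has the order shown below. For $p=1,2$ this holds among all compressions. For every $1\le p\le\infty$ it holds among stable compressions.*

| | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|
| $p\tau<d$ | $N\log N$ | $N$ | $N$ |
| $p\tau=d$ | $N\log N$ | $N\log\log N$ | $N$ |
| $p\tau>d$ | $N\log N$ | $N\log\log N$ | $N\lambda_k(N)$ |

*Proof.* The upper bounds are Theorems 1 and 3. The lower bounds are Theorems 4 and 5 and the trivial bound $N/2$. Here $\Lambda=O(\log N)$ when $p\tau=d$, and $\Lambda=O(1)$ when $p\tau>d$. For $p=\infty$, apply Theorem 5(ii) with any finite exponent above $\max(1,d/\tau)$. ∎

The kernels $e^{-0.01R}/R$ and $e^{-i\omega R}/R$, where $R=|x-y|$ and $\omega$ is fixed, are tested in [1] on planar point sets. They satisfy (2) with $\tau=1$ and $d=2$.

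On the planar grid, linear cost for these kernels takes exactly three stages in mean error and exactly four in root mean square error. Every deterministic three-stage compression, stable or not, costs at least $cN\log\log N$, because it is also $(\varepsilon,2)$-accurate. So randomness gives a provable gain for these kernels.

### 5.2 Accuracy that improves with the matrix size

**Corollary 2.** *Take a kernel as in Theorem 2 on the grid. Let $p\in\{1,2\}$ and $\varepsilon=N^{-\beta}$ with $\beta>0$. If $\beta<1/p-\tau/d$, three stages achieve cost $O(N)$. Otherwise every $k$-stage compression costs $\Omega(N\lambda_k(N))$, for each fixed $k\ge2$.*

*Proof.* In the first case (5) holds for some $\gamma>0$, and Theorem 2 applies. In the second case $\varepsilon^p\Sigma_p$ is bounded, and Theorems 4 and 5(i) apply. ∎

For the Coulomb kernel in three dimensions, the critical exponents are $2/3$ in mean error and $1/6$ in root mean square error. For $1/6\le\beta<2/3$, three random stages therefore attain mean error $N^{-\beta}$ at linear cost. No deterministic compression with a bounded number of stages does so.

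## 6. Conclusion and discussion

The factor $\log N$ in the HRCM cannot be removed within the two-stage format, whatever sampling rule, partition or coefficients are used. One additional stage removes it for weakly singular kernels, if unrelated boxes share storage at random. On the grid, the sum $\varepsilon^p\Sigma_p$ measures how much interference the error criterion allows, and it decides whether this is possible.

These results are asymptotic. The constants are not optimized, and we report no numerical tests. The guarantee (3) holds for each entry in the mean, so one realization can contain a small fraction of badly wrong entries, and the charges must be independent of the hash. The lower bounds concern entrywise relative error, not error in the operator norm. Logarithmic kernels are not covered by (2).

For deterministic compressions at fixed accuracy, we proved the bound $\Omega(N\lambda_k(N))$ without assuming stability in three cases: $k=2$; $\tau>d/2$; and $\tau=d/2$ with $k=3$. In the other cases, we do not know whether large cancellations can lower the deterministic cost.

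## References

1. D. Chen, W. Cai, A hierarchical random compression method for kernel matrices, arXiv:1803.05050.
2. J. Barnes, P. Hut, A hierarchical $O(N\log N)$ force-calculation algorithm, *Nature* 324 (1986).
3. W. Hackbusch, A sparse matrix arithmetic based on $\mathscr H$-matrices, Part I, *Computing* 62 (1999).
4. L. Greengard, V. Rokhlin, A fast algorithm for particle simulations, *J. Comput. Phys.* 73 (1987).
5. J. Levitt, P.-G. Martinsson, Linear-complexity black-box randomized compression of rank-structured matrices, arXiv:2205.02990.
6. A. Yesypenko, Quasi-optimal randomized recovery of $\mathcal H^2$ matrices, arXiv:2610.04574.
7. A. C. Yao, Space-time tradeoff for answering range queries, STOC 1982.
8. N. Alon, B. Schieber, Optimal preprocessing for answering on-line product queries, technical report, Tel Aviv University, 1987.
9. S. Arya, G. Das, D. Mount, J. Salowe, M. Smid, Euclidean spanners: short, thin, and lanky, STOC 1995.
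10. H. Le, L. Milenković, S. Solomon, Sparse Euclidean spanners with tiny diameter: a tight lower bound, arXiv:2112.09124.
11. N. Pippenger, Superconcentrators of depth 2, *J. Comput. System Sci.* 24 (1982).
12. D. Dolev, C. Dwork, N. Pippenger, A. Wigderson, Superconcentrators, generalizers and generalized connectors with limited depth, STOC 1983.
13. P. Pudlák, Communication in bounded depth circuits, *Combinatorica* 14 (1994).
14. R. Raz, A. Shpilka, Lower bounds for matrix product in bounded depth circuits with arbitrary gates, *SIAM J. Comput.* 32 (2003).
15. M. Kumar, B. L. Volk, Lower bounds for matrix factorization, arXiv:1904.01182.
16. G. Cormode, S. Muthukrishnan, An improved data stream summary: the count-min sketch and its applications, *J. Algorithms* 55 (2005).
17. T. Müller, A. Evans, C. Schied, A. Keller, Instant neural graphics primitives with a multiresolution hash encoding, *ACM Trans. Graph.* 41 (2022).
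18. A. Backurs, M. Charikar, P. Indyk, P. Siminelakis, Efficient density evaluation for smooth kernels, FOCS 2018.
19. V. Arlazarov, E. Dinic, M. Kronrod, I. Faradzev, On economical construction of the transitive closure of a directed graph, *Soviet Math. Dokl.* 11 (1970).
20. A. Brandt, A. Lubrecht, Multilevel matrix multiplication and fast solution of integral equations, *J. Comput. Phys.* 90 (1990).
21. Y. Bartal, N. Linial, M. Mendel, A. Naor, On metric Ramsey-type phenomena, *Ann. of Math.* 162 (2005).
22. M. A. Abam, S. Har-Peled, New constructions of SSPDs and their applications, *Comput. Geom.* 45 (2012).
23. N. Alon, Perturbed identity matrices have high rank: proof and applications, *Combin. Probab. Comput.* 18 (2009).
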